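# The Amount of Text Needed to Verify Additive Compositionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Theories of additive composition make claims about the context vectors of phrases, but most phrases are too rare for these vectors to be estimated. We determine how much text is needed to check such claims. The data are independent (phrase, context word) pairs, with $n$ words and at most $M$ phrases of a fixed length. The task is to decide whether some $d$-dimensional word vectors compose additively with small Pearson error, or all of them have large total variation error. For fixed small error thresholds and $M\ge n\ln^2 n$, we prove that $M+n\sqrt{Md}$ observations are necessary and sufficient in the worst case, up to logarithmic factors. The second term is the geometric mean of the sizes of the word table and the phrase table. If every phrase obeys Zipf's law to relative accuracy $1/\ln^2 n$, about $nd$ observations suffice. Under the same assumption, however, estimating the mean squared error of logarithmic bigram vectors requires $\Omega(n^3/\ln^2 n)$ observations, whatever method is used to complete the unseen counts.

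## 1. Introduction

Adding word vectors is the standard baseline for representing a phrase [13]. Tian, Okazaki and Inui [15], [16] opened its mathematical study. They represent a target by the centered logarithms of its context probabilities, and ask how far the vector of a bigram is from the average of its two word vectors. Later theories give other conditions under which this *bias* is small [2], [10], [14].

It is much less clear how such a statement can be checked. The usual evaluation extracts vectors for frequent phrases and compares them with composed vectors [5]. This omits the rare phrases for which composition is needed. It is also fragile: in [15] the outcome changes markedly according to whether zero counts are dropped or completed by a generalized Zipf's law. Held-out likelihood can rank two composition methods, but it does not tell how far either is from the truth. In this paper, we determine how much text is required to find that out.

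Let the target lexicon $T$ and the context lexicon $C=\{1,\dots,n\}$ both have $n$ words. A phrase is a tuple $\phi=(t_1,\dots,t_k)\in T^k$, with $k\ge2$ fixed. We observe independent pairs $(\phi,c)$ from an unknown distribution $P(\phi,c)=\pi(\phi)p(c|\phi)$, where $\pi$ is supported on at most $M$ phrases. A *composition* is a positive conditional distribution $q(c|\phi)$, and a *framework* $\mathcal Q$ is a set of compositions. The additive framework $\mathcal A_d$ consists of all

$$q(c|\phi)\propto\exp\{\alpha_c+\mathbf u_c\cdot(\mathbf v_{t_1}+\dots+\mathbf v_{t_k})\},\qquad \mathbf u_c,\mathbf v_t\in\mathbb R^d,\ \alpha_c\in\mathbb R .$$

For $d=n$ this includes the averages of logarithmic vectors in [15]. Smaller $d$ covers their linear dimension reductions. We measure the bias of $q$ over all phrases by

$$\mathrm{TV}(q)=\tfrac12\sum_{\phi,c}\pi|p-q|,\qquad \mathrm{KL}(q)=\sum_{\phi,c}\pi p\ln\frac pq,\qquad \chi^2(q)=\sum_{\phi,c}\pi\frac{(p-q)^2}{q}.$$

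These satisfy $2\,\mathrm{TV}^2\le\mathrm{KL}\le\chi^2$.

| Error considered | Assumption | Observations |
|---|---|---|
| small $\chi^2$ versus large TV | none | $\tilde\Theta(M+n\sqrt{Md})$ |
| small KL versus large TV | none | $\tilde\Theta(Mn)$ |
| either of the above | Zipfian phrases | $\tilde O(nd)$ |
| Euclidean error of log vectors | Zipfian bigrams, $M=n^2$ | $\Omega(n^3/\ln^2n)$ |

Table 1. Worst-case costs for $\mathcal A_d$ at fixed small accuracy, with $n\ln^2n\le M\le n^k$. "Zipfian" means to relative accuracy $1/\ln^2n$. Tildes hide powers of $\ln n$.

The main result (Section 2.2) is the first row of Table 1. Our analysis shows the following.

**(A)** Small bias can be certified without estimating any phrase vector. The same test works for every framework whose logits are polynomials in its parameters (Section 2).

**(B)** The cost of certification grows as $\sqrt d$, and no test avoids this. For all $n^2$ bigrams it is $\tilde\Theta(n^2\sqrt d)$, compared with $nd$ entries in the word vectors and $n^3$ entries in the phrase vectors (Section 3).

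**(C)** If the generalized Zipf's law holds accurately for every phrase, the cost no longer depends on the number of phrases (Section 4.1).

**(D)** Even then, the Euclidean error studied in [15] cannot be estimated in the worst case with substantially less text than the phrase table has entries (Section 4.2).

The closest mathematical work is in distribution testing. For a single hypothesis on $N$ cells, tolerating a small $\chi^2$ error costs nothing: order $\sqrt N$ samples still suffice [1]. Tolerating total variation or KL error costs order $N/\ln N$ [7], [8], [17]. Composite hypotheses, reviewed in [4], are usually handled by first learning a member in $\chi^2$ under the assumption that the model is exact [1], [3]. Exact conditional independence in an $n\times n\times n$ table can be tested with $\Theta(n^{7/4})$ samples [6]. We are not aware of earlier matching bounds for $\chi^2$-tolerant testing of families such as $\mathcal A_d$. The new results here are the term $n\sqrt{Md}$, in both directions, and (D). The second row of Table 1 and the lower bound for the term $M$ adapt known arguments, and (C) is elementary.

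## 2. Certifying Additive Compositionality

Fix $0<\epsilon\le1/50$ and $0<\eta\le10^{-5}\epsilon^2$. A *test* for $\mathcal Q$ must, with probability at least $2/3$,

- accept if $\chi^2(q)\le\eta$ for some $q\in\mathcal Q$;
- reject if $\mathrm{TV}(q)\ge\epsilon$ for all $q\in\mathcal Q$.

The first case includes every corpus whose logarithmic phrase vectors are uniformly close to composed ones. Indeed, if the centered logarithms of $p(\cdot|\phi)$ and $q(\cdot|\phi)$ differ by at most $a$ in every entry, then $\chi^2(q)\le(e^{2a}-1)^2$.

### 2.1 Complexity of a Framework

For $0<\gamma\le1/4$, write $q^\gamma=(1-\gamma)q+\gamma/n$. We say that $\mathcal Q$ has *complexity $D$ at resolution $\gamma$* if it contains a set of at most $e^D$ *representatives* with the following property: every $q\in\mathcal Q$ has a representative $q'$ such that $|\ln q^\gamma-\ln q'^\gamma|\le\gamma$ for all $(\phi,c)$. The next two lemmas are proven in Appendix A.

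**Lemma 1.** *Suppose that $\mathcal Q$ consists of the compositions $q(c|\phi)\propto\exp\ell_\theta(\phi,c)$, $\theta\in\mathbb R^{D_0}$, where each $\ell_\theta(\phi,c)$ is a polynomial of degree at most $r$ in $\theta$. Then $\mathcal Q$ has complexity $O(D_0\ln(rn^k/\gamma))$ at resolution $\gamma$.*

In particular, $\mathcal A_d$ has complexity $O(nd\ln n)$ at any fixed resolution. No bound on the norms of the vectors is needed.

**Lemma 2.** *Let $X_i$ be independent Poisson variables with means $\lambda_i$, and let $F=\sum_i a_iX_i(X_i-1)$ with $a_i\ge0$. Then $F$ has mean $\sum a_i\lambda_i^2$ and variance $V=\sum a_i^2(2\lambda_i^2+4\lambda_i^3)$. For $\tau>0$,*

$$\Pr(F\le E[F]-\tau)\le e^{-\tau^2/(2V)}.$$

### 2.2 Main Result

**Theorem 1.**

*(i) If $\mathcal Q$ has complexity $D\ge1$ at resolution $\epsilon^2/100$, it has a test using*

$$O\!\left(\frac{M+\sqrt{MnD}}{\epsilon^2}+\frac D{\epsilon^4}\right)$$

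*observations, with an absolute implied constant.*

*(ii) Let $n$ be large and $1\le d\le n\le M\le n^k$. Suppose that $\mathcal Q\supseteq\mathcal A_d$, and that $\mathcal Q$ has complexity at most $3^{-k}Mn/80$ at resolution $10^{-3}$. Then every test needs $\Omega((M+n\sqrt{Md})/\ln n)$ observations.*

*(iii) Under the hypotheses of (ii), replace $\chi^2$ by KL in the definition of a test. Then $\Omega(Mn/\ln n)$ observations are necessary and $O(Mn)$ are sufficient.*

*The constants in (ii) and (iii) depend only on $k,\epsilon,\eta$.*

Combining this with Lemma 1 gives matching bounds.

**Corollary 1.** *For fixed $k,\epsilon,\eta$, large $n$, $1\le d\le n$ and $n\ln^2n\le M\le n^k$, the number of observations needed to test $\mathcal A_d$ lies between*

$$\Omega\!\left(\frac{M+n\sqrt{Md}}{\ln n}\right)\quad\text{and}\quad O\!\left(M+n\sqrt{Md\ln n}\right).$$

*The same holds for every framework containing $\mathcal A_d$ whose logits have bounded degree in $O(nd)$ parameters.*

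Examples of such frameworks are weighted addition, the matrix form $\sum_iA_i\mathbf v_{t_i}$, and addition supplemented by an entrywise product.

**(A)** We now derive (i). Parts (ii) and (iii) are proven in Section 3. Put $\gamma=\epsilon^2/100$, and let $m$ be a sufficiently large constant times the expression in (i). Draw two independent samples, each of size Poisson$(m)$. With probability $0.99$ this uses at most $4m$ observations.

Let $Y_\phi$ be the count of $\phi$ in the first sample, and put $\omega_\phi=(Y_\phi+1)/m$. Let $X_x$ be the count of the cell $x=(\phi,c)$ in the second sample. Define

$$F(q):=\sum_{x=(\phi,c)}\frac{X_x(X_x-1)}{m^2\,\omega_\phi\,q(c|\phi)}.\tag{1}$$

The test accepts if $F(q)\le1+\epsilon^2/2$ for some $q\in\mathcal Q$. Unseen cells contribute nothing to (1), so no completion is required.

The statistic is a form of the $\chi^2$ statistic of [1]. The square root of $D$ will arise from the trade-off between sample size and confidence, which is known for a single exact hypothesis [9]. Here we need high confidence on only one side.

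In the analysis, sums range over the phrases in the support of $\pi$, hence over at most $Mn$ cells. We write $|Q|$ for the total mass of a measure $Q$. The variable $m\sum\omega_\phi$ is a Poisson$(m)$ variable plus a constant at most $M$. Also,

$$E\Big[\sum_\phi(\pi(\phi)-\omega_\phi)_+\Big]\le\sum_\phi\sqrt{\pi(\phi)/m}\le\sqrt{M/m}.$$

Thus, with probability at least $0.98$,

$$\Big|\sum_\phi\omega_\phi-1\Big|\le\gamma,\qquad\sum_\phi(\pi(\phi)-\omega_\phi)_+\le\epsilon/10.\tag{2}$$

Whenever $Q_x\ge P_x/2$ on a set of cells, Lemma 2 bounds the variance of $\sum X_x(X_x-1)/(m^2Q_x)$ over that set by

$$V_0:=8Mn/m^2+16/m.\tag{3}$$

By the choice of $m$, the ratio $\epsilon^4/(DV_0)$ is as large a constant as we wish.

*Every composition with large bias fails.* Condition on a first sample satisfying (2). For a representative $q'$, put

$$u=\frac{e^\gamma q'^\gamma}{1-\gamma},\qquad Q_x=\omega_\phi u(c|\phi),\qquad \tilde F=\sum_x\frac{X_x(X_x-1)}{m^2\max(Q_x,P_x/2)}.$$

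Then $|Q|\le(1+4\gamma)(1+\gamma)\le1+6\gamma$. Every $q$ represented by $q'$ satisfies $q\le u$, so $F(q)\ge\tilde F$.

In each cell,

$$P_x\min(P_x/Q_x,2)-2P_x+Q_x\ge(Q_x-P_x)_+^2/Q_x,$$

because the left side equals $(P_x-Q_x)^2/Q_x$ if $P_x\le2Q_x$, and equals $Q_x$ otherwise. Summing and applying the Cauchy–Schwarz inequality gives

$$E[\tilde F]\ge2-|Q|+\frac1{|Q|}\Big(\sum_x(Q_x-P_x)_+\Big)^2.$$

Suppose that $q'$ represents some $q$ with $\mathrm{TV}(q)\ge\epsilon$. Then

$$\sum_x(Q_x-P_x)_+\ge\sum_x(\omega q-\pi p)_+\ge\mathrm{TV}(q)-\sum_\phi(\pi-\omega)_+\ge0.9\epsilon,$$

and so $E[\tilde F]\ge1+0.7\epsilon^2$. By Lemma 2 and (3),

$$\Pr(\tilde F\le1+\epsilon^2/2)\le\exp(-0.02\,\epsilon^4/V_0)\le e^{-D-5}.$$

A union bound over the representatives shows that, with conditional probability at least $0.99$, every $q\in\mathcal Q$ with $\mathrm{TV}(q)\ge\epsilon$ has $F(q)>1+\epsilon^2/2$.

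*A composition with small bias passes.* Fix $q$ with $\chi^2(q)\le\eta$. Now put $Q_x=\omega_\phi q(c|\phi)$ and $\Delta=\sum_x(P_x-Q_x)^2/Q_x$. Since

$$E[1/\omega_\phi]=(1-e^{-m\pi(\phi)})/\pi(\phi)\le1/\pi(\phi),$$

we have

$$E[\Delta]=E\Big[\sum_xP_x^2/Q_x\Big]-2+E|Q|\le\eta+M/m\le2\cdot10^{-5}\epsilon^2.$$

Hence $\Delta\le10^{-3}\epsilon^2$ with probability at least $0.98$. Condition on this and on (2), and split (1) into two parts.

On the cells with $P_x>2Q_x$ we have $P_x^2\le4(P_x-Q_x)^2$. Their part has mean at most $4\Delta$, so it is at most $200\Delta$ with probability at least $0.98$.

The other part has mean at most $\sum P_x^2/Q_x\le1+\gamma+\Delta$, and variance at most $V_0$. It exceeds its mean by at most $0.2\epsilon^2$ with probability at least $0.98$.

Altogether, $F(q)\le1+\gamma+201\Delta+0.2\epsilon^2<1+\epsilon^2/2$ with probability at least $0.9$. This proves (i). ∎

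The guarantee holds for all $q$ at once, so word vectors may be trained and certified on the same data. Also, $1/q(c|\phi)$ is a sum of exponentials of differences of logits. Minimizing (1) over $\mathcal A_d$ is therefore a convex problem when the vectors $\mathbf u_c$ are fixed. For $d=n$ they can be fixed as the standard basis without loss.

## 3. Dimension Reduction

**(B)** In this section, we show that the dependence on $d$ is necessary. Widespread non-additivity produces an excess of repeated observations. A few unusually probable cells, which we call *spikes*, can produce the same excess. A model with $nd$ parameters can absorb about $nd$ spikes, even though the spikes have almost no total mass and so cannot be told from noise.

We use the moment-matching method [7], [17], [18]. A corpus is specified by random weights $z_x$, with $P_x=z_x/R$ and $R=\sum z_x$. Put $J=\lceil(k+2)\ln n\rceil$. The following lemmas are proven in Appendix B.

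**Lemma 3.** *There is an absolute constant $h_0\ge100$ with the following property. For every $h\ge h_0$ there are laws $\mu_0$ on $\{1\}\cup[h,J^2h]$ and $\mu_1$ on $\{\frac12,\frac32\}\cup[h,J^2h]$ whose first $J$ moments agree. Both satisfy $E[z^2;\,z\ge h]\le5$, and $\mu_1$ gives mass at least $0.495$ to each of $\frac12$ and $\frac32$.*

**Lemma 4.** *Consider two priors on weight vectors with at most $n^{k+1}$ independent coordinates. Suppose that each coordinate is either the same constant under both priors, or lies in $[0,H]$ and has the same first $J$ moments under both. Suppose that always $R\ge R_0$, where $JR_0/H\to\infty$. Then the two laws of $m\le JR_0/(40H)$ observations have total variation distance $o(1)$.*

### 3.1 Two Constructions

Let $S\subset T$ have $\lfloor n/2\rfloor$ words. Take the phrases whose first word is in $S$ and whose other words form one of $L$ fixed tuples from $T\setminus S$, where

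$$L=\min(\lfloor M/|S|\rfloor,\lceil n/2\rceil^{k-1}).$$

Their number $M'$ satisfies $3^{-k}M\le M'\le M$. Put $N=M'n$. Form $\lfloor n/2\rfloor$ disjoint pairs of context words. A weight at least $h$ is a spike. For $i=0,1$, we define prior $i$ in two ways.

*Construction I.* All $N$ weights are drawn independently from $\mu_i$. Since $R\ge N/2$, Lemma 4 shows that $N/(80Jh)$ observations cannot distinguish the priors.

*Construction II.* Independently for each phrase, draw $z_\phi\sim\mu_i$ and choose one context from each pair uniformly. The chosen contexts get weight $z_\phi$, and all others get weight $1$. This adapts the idea behind the lower bound for tolerant two-sample testing in [8].

To compare the priors in Construction II, condition on the choices of contexts. Merge the chosen cells of each phrase into one cell, and the other cells into another. This loses no information, because the distribution within each merged cell is uniform. After division by $\lfloor n/2\rfloor$, the merged weights are $z_\phi$ and a constant at least $1$. By Lemma 4, $M'/(40Jh)$ observations cannot distinguish the priors.

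*Under prior 1, every member of $\mathcal Q$ has large bias.* Call a pair of cells of a phrase *uneven* if neither weight is a spike and the two weights differ. The difference is $1$ in Construction I and $\frac12$ in Construction II.

By Lemma 3, $E[z]\le1.05$ and $E[z^2]\le8$. Chebyshev's inequality shows that, with probability $1-o(1)$, we have $R\le1.1N$, and the number of uneven pairs is at least $0.24N$ in I and at least $0.48N$ in II.

Condition on the unordered weights of all pairs. The orders within the uneven pairs are then independent fair signs. A fixed representative $q'$ at resolution $10^{-3}$ also orders each pair, with ties broken arbitrarily. By Hoeffding's inequality, it orders at least a quarter of the uneven pairs wrongly, except with probability $e^{-0.03N}$. There are at most $e^{N/80}$ representatives, so with probability $1-o(1)$ this holds for all of them.

A wrongly ordered pair $x,x'$ contributes at least $|P_x-P_{x'}|$ to $2\,\mathrm{TV}(q')$. Hence

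$$\mathrm{TV}(q')\ge\frac{0.24}{2\cdot4\cdot1.1}>0.027.$$

For each phrase, a composition is within total variation distance $3\cdot10^{-3}$ of its representative. So $\mathrm{TV}(q)\ge1/50$ for all $q\in\mathcal Q$.

It remains to show that, under prior 0, the test is required to accept with prior probability at least $0.9$. Its acceptance probability would then be at least $0.6$ under prior 0, and at most $1/3+o(1)$ under prior 1, contradicting Lemma 4. Under prior 0 all weights are at least $1$, so $R\ge N$.

### 3.2 Absorbing the Spikes

Use Construction I. Put $d'=\min(d,|S|)$, and divide $S$ into $d'$ groups of at most $2|S|/d'$ words. *Mark* the pair $(j,c)$ if some phrase whose first word is in group $j$ has a spike at $c$. A weight is a spike with probability at most $5/h^2$, so a pair is marked with probability at most

$$\rho:=\frac{10M'}{d'h^2}.$$

Let $I_{jc}$ indicate marking, and put $\beta_j=\frac1n\sum_cI_{jc}$ and $W=\rho^{-1/2}$. For a phrase in group $j$, define

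$$q(c|\phi)=\frac{1+WI_{jc}}{n(1+W\beta_j)}.$$

This is realized in $\mathcal A_d$. Give the words of group $j$ the $j$-th basis vector, give the words outside $S$ the zero vector, and let the $j$-th entry of $\mathbf u_c$ be $\ln(1+WI_{jc})$.

Every phrase has total weight at least $n$. Therefore

$$1+\chi^2(q)\le\frac1N\sum_xz_x^2\,\frac{1+W\beta_j}{1+WI_{jc}}.$$

A cell that is not a spike contributes at most $1+W\beta_j$ to the sum. A spike has $I_{jc}=1$ and contributes at most $z_x^2(1/W+\beta_j)$. Marks at other contexts are independent of $z_x$, so $E[\beta_j\mid z_x]\le\rho+1/n$. For $\rho\le1$ we obtain

$$E[\chi^2(q)]\le W\rho+5(1/W+\rho+1/n)\le11\sqrt\rho+5/n.$$

Choose $h$ so that $\rho$ is a small constant depending on $\eta$. Then $h\ge\sqrt{10/\rho}\ge h_0$, and $\chi^2(q)\le\eta$ with probability at least $0.9$. Since $h=\Theta(\sqrt{M/d})$, a test needs more than

$$\frac N{80Jh}=\Omega\!\left(\frac{n\sqrt{Md}}{\ln n}\right)$$

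observations.

### 3.3 The Remaining Bounds

Let $h$ now be a large constant, and let $q\in\mathcal A_d$ be uniform.

In Construction II, a phrase has Pearson error $0$ if $z_\phi=1$, and at most $2$ otherwise. The phrases with spikes have expected total probability at most $E[z;\,z\ge h]\le5/h$. Thus $E[\chi^2(q)]\le10/h\le\eta/10$. This gives the lower bound $\Omega(M/\ln n)$ and completes (ii).

In Construction I, the chain rule bounds $\mathrm{KL}(q)$ by the divergence of $P$ from the uniform distribution on the cells. As $R\ge N$, this is at most $\frac1N\sum z_x\ln z_x$, whose mean is at most $5\ln h/h\le\eta/10$. This gives the lower bound in (iii).

For the upper bound in (iii), $O(Mn/\epsilon^2)$ observations make the empirical distribution $\epsilon/10$-close to $P$ in $\ell_1$ with probability $0.9$. It then estimates every $\mathrm{TV}(q)$ within $\epsilon/10$. Since $\mathrm{KL}(q)\le\eta$ implies $\mathrm{TV}(q)<\epsilon/10$, this gives a test. Theorem 1 is proven. ∎

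The composition in Section 3.2 depends only on the first word. The proof therefore also applies, with $k=2$, $M=n^2$ and $d=n$, to the framework of all $q(c|t_1)$. So tolerating a small Pearson error raises the cost of testing conditional independence from $\Theta(n^{7/4})$ [6] to $\tilde\Theta(n^{5/2})$.

## 4. Generalized Zipf's Law

The corpora of Section 3 are not Zipfian. In [15], the context frequencies of every target are assumed to follow Zipf's law, and low counts are completed accordingly. Put $Z_n=\sum_{j\le n}1/j$. We call a corpus *$\delta$-Zipfian* if, for every phrase in the support and every $j$, the $j$-th largest context probability lies between $(1-\delta)/(jZ_n)$ and $(1+\delta)/(jZ_n)$. The ranking may depend on the phrase in any way.

### 4.1 Measuring the Bias by Cross Entropy

**(C)** The KL error is cross entropy minus entropy, and the law determines the entropy. Let $\mathsf h_n$ be the entropy of the distribution $(1/(jZ_n))_{j\le n}$. Let $\hat L(q)$ be the sample average of $-\ln q^\gamma(c|\phi)$.

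**Theorem 2.** *Suppose that the corpus is $\delta$-Zipfian with $\delta\le1/2$, and that $\mathcal Q$ has complexity $D$ at resolution $\gamma$. Given at least $(D+2)\gamma^{-2}\ln^2(n/\gamma)$ observations, with probability at least $0.9$ every $q\in\mathcal Q$ satisfies*

$$|\hat L(q)-\mathsf h_n-\mathrm{KL}(q^\gamma)|\le3\gamma+\delta(2+\ln(nZ_n)).$$

*Proof.* The loss lies in $[0,\ln(n/\gamma)]$. By Hoeffding's inequality and a union bound, $\hat L$ is within $\gamma$ of its mean for all representatives. It is then within $3\gamma$ for all $q$.

The mean is $\mathrm{KL}(q^\gamma)$ plus the average entropy of $p(\cdot|\phi)$. Write the sorted probabilities as $p_j=(1+e_j)/(jZ_n)$, with $|e_j|\le\delta$. Their entropy is $\sum p_j\ln(jZ_n)-\sum p_j\ln(1+e_j)$, which is within $\delta\ln(nZ_n)+2\delta$ of $\mathsf h_n$. ∎

We have $2(\mathrm{TV}(q)-\gamma)_+^2\le\mathrm{KL}(q^\gamma)\le\mathrm{KL}(q)+2\gamma$. Take $\gamma=\epsilon^2/100$ and $\delta=1/\ln^2n$. For large $n$, Theorem 2 then solves both versions of the testing problem for $\mathcal A_d$ with $O(nd\ln^3n)$ observations. No phrase needs to occur twice.

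### 4.2 The Euclidean Error

**(D)** Now let $k=2$. Write $\mathbf w_\phi$ and $\mathbf w^q_\phi$ for the vectors $\ln p(\cdot|\phi)$ and $\ln q(\cdot|\phi)$, shifted so that their entries sum to zero. Define $\mathbf w_t$ in the same way from the $\pi$-weighted mixture of the phrases containing $t$. Put $\|\mathbf x\|_n^2=\frac1n\sum_cx_c^2$, and

$$\mathcal E_{\rm avg}=\sum_\phi\pi(\phi)\big\|\mathbf w_\phi-\tfrac12(\mathbf w_{t_1}+\mathbf w_{t_2})\big\|_n^2,\qquad \mathcal E_{\rm best}=\inf_{q\in\mathcal A_d}\sum_\phi\pi(\phi)\|\mathbf w_\phi-\mathbf w_\phi^q\|_n^2.$$

The first is the error studied in [15], averaged over bigrams. The second is the least error that any $d$-dimensional word vectors achieve. In Appendix C, we prove the following.

**Theorem 3.** *Let $n$ be a large multiple of $4$, let $1\le d\le n$, and let $n^{-1/10}\le\delta\le1/\ln^2n$. Any method that estimates $\mathcal E_{\rm avg}$ within $1/200$ with probability $2/3$, on every $\delta$-Zipfian bigram corpus, needs $\Omega(\delta n^3)$ observations. The same holds for $\mathcal E_{\rm best}$.*

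The Euclidean error gives equal weight to all contexts, so a constant share of it comes from the less frequent half. The proof shows that the order of this half can be concealed, using only as many spikes as Zipf's law itself supplies. The theorem applies in particular to every method that completes the low counts and then evaluates the error on the completed vectors.

## 5. Discussion

Fitting a composition and verifying it have different costs. With the values $n=22{,}000$ and $d=200$ of [15], and all bigrams, the quantities $nd$, $n^2\sqrt d$ and $n^3$ are about $4\times10^6$, $7\times10^9$ and $10^{13}$. These figures ignore constants and logarithms and indicate scale only.

Our results are worst-case statements. They do not say whether a particular language is additive, and we have run no experiments. The lower bounds assume one context word per independent observation; several conditionally independent context words from one occurrence could carry more information. Theorems 2 and 3 impose Zipf's law on phrases, and not on the mixtures that define word vectors. We leave open the remaining logarithmic factors, and whether an efficient test attains Corollary 1 when the context vectors must also be learned.

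## Appendices

### A. Tools for the Upper Bound

#### A.1 Proof of Lemma 1

Put $a=\gamma/8$ and $b=\gamma^2/8$. Consider the polynomials

$$\ell_\theta(\phi,c)-\ell_\theta(\phi,c')-ja,\qquad 0\le j\le\lceil\ln(n/b)/a\rceil,$$

for all $\phi,c,c'$, and let $L$ be their number. We use the following form of Warren's bound [11]: if $L\ge D_0$, then $L$ polynomials of degree at most $r$ in $D_0$ variables have at most $(8erL/D_0)^{D_0}$ sign patterns in $\{-,0,+\}^L$. If $L<D_0$, there are at most $3^{D_0}$ patterns. Choose one representative for each pattern that occurs.

Let $q$ and $q'$ have the same pattern, and fix $\phi$. Put $y_c=\exp(\ell(\phi,c)-\max_{c'}\ell(\phi,c'))$ for $q$, and define $y'_c$ similarly for $q'$. The maxima are attained at the same contexts. Therefore $y_c\le e^ay'_c+b/n$, and the same holds with $y$ and $y'$ exchanged.

Since $\sum y_c\ge1$, it follows that $\sum y'_c\le(e^a+b)\sum y_c$. Hence

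$$q\le e^a(e^a+b)q'+b/n\le e^{\gamma/2}q'+b/n.$$

As $\gamma+b\le\gamma e^\gamma$, we get $q^\gamma\le e^\gamma q'^\gamma$. The reverse inequality follows by symmetry. ∎

#### A.2 Proof of Lemma 2

The moments are standard. For the tail, we use the argument of Janson's inequality [12]. Let $X$ be Poisson$(\lambda)$, put $U=X(X-1)$, and let $s\ge0$. Shifting the Poisson sum by two gives

$$E[Ue^{-sU}]=\lambda^2E[e^{-sU}e^{-s(4X+2)}]\ge\lambda^2E[e^{-sU}]\,(1-s(4\lambda+2)).$$

The inequality holds because two nonincreasing functions of $X$ are nonnegatively correlated, and $e^{-x}\ge1-x$. Dividing by $E[e^{-sU}]$ and integrating in $s$ yields

$$\ln E[e^{-sU}]\le-s\lambda^2+s^2(\lambda^2+2\lambda^3).$$

By independence, $\ln E[e^{-s(F-E[F])}]\le s^2V/2$. Apply Markov's inequality with $s=\tau/V$. ∎

### B. Matching Moments

#### B.1 An Extrapolation Formula

Let $\zeta_0,\dots,\zeta_J$ be the extremal points of the Chebyshev polynomial $T_J$, mapped affinely from $[-1,1]$ to $[1,J^2]$. Let $\ell_0,\dots,\ell_J$ be their Lagrange basis polynomials. For every polynomial $f$ of degree at most $J$, and $0\le x\le y$,

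$$f(x)=\sum_j\ell_j(x/y)f(y\zeta_j),\qquad|\ell_j(x/y)|\le|\ell_j(0)|,\qquad\sum_j|\ell_j(0)|\le5.\tag{4}$$

The identity is Lagrange interpolation. The first inequality holds because all roots of $\ell_j$ are at least $1$. For the second, the signs of $\ell_j(0)$ alternate, as do the values of $T_J$ at the nodes. So

$$\sum_j|\ell_j(0)|=T_J\Big(\frac{J^2+1}{J^2-1}\Big)=\cosh\Big(J\ln\frac{J+1}{J-1}\Big)\le\cosh(2\ln3)<5.$$

#### B.2 Proof of Lemma 3

Let $f$ have degree at most $J$. Write $f(z)=I(z)+(z-1)(z-\frac32)f_1(z)$, where

$$I(z)=(3-2z)f(1)+(2z-2)f(\tfrac32).$$

Evaluate at $z=\frac12$, and apply (4) to $f_1$ with $y=h$. With $\xi_j=h\zeta_j$, we get

$$f(\tfrac12)+f(\tfrac32)-2f(1)-\sum_jc_j\{f(\xi_j)-I(\xi_j)\}=0,\qquad c_j=\frac{\ell_j(1/(2h))}{2(\xi_j-1)(\xi_j-\frac32)}.$$

For $h\ge6$ we have $\sum|c_j|\xi_j^2\le5$.

The left side is the integral of $f$ against a signed measure. This measure has masses $1$, $1+O(1/h)$ and $-2+O(1/h)$ at $\frac12$, $\frac32$ and $1$, respectively, and mass $-c_j$ at $\xi_j$. Its positive and negative parts have the same moments of orders $0,\dots,J$, and each has total mass $2+O(1/h)$. Normalize them to obtain $\mu_1$ and $\mu_0$. The stated bounds hold once $h$ is large. ∎

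#### B.3 Proof of Lemma 4

Put $\lambda=J/(20H)$. Given the weights, draw independent counts $X_x\sim\text{Poisson}(\lambda z_x)$. Then

$$\Pr(X_x=i)=\sum_{j\ge0}\frac{(-1)^jE[(\lambda z_x)^{i+j}]}{i!\,j!}.$$

The terms with $i+j\le J$ agree under the two priors. So the two laws of $X_x$ differ in $\ell_1$ by at most

$$\sum_{l>J}\frac{(2\lambda H)^l}{l!}\le\sum_{l>J}(e/10)^l\le e^{-J}.$$

By independence, the laws of the whole count table differ by at most $n^{k+1}e^{-J}\le1/n$.

List the counted observations in random order. Given the weights and the length of the list, they are independent draws from $P$. The length is Poisson$(\lambda R)$, so it is at least $\lambda R_0/2\ge m$ with probability $1-o(1)$. Thus $m$ observations can be simulated from the table, up to an error $o(1)$. ∎

### C. Proof of Theorem 3

Put $h=K/\delta$, where $K$ is a large absolute constant. Put $H=e^{20}J^2h$ and $\theta=\int_h^Hz^{-2}dz\le1/h$.

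#### C.1 Concealing a Level

Fix $b\in[1,2]$ and a polynomial $f$ of degree at most $J$. Apply (4) to $(f(z)-f(1))/(z-1)$ at $x=b$. Average the result over $y\in[h,e^{20}h]$ with the measure $dy/(20y)$, and substitute $z=y\zeta_j$ in the $j$-th term. This gives a function $g_b$, independent of $f$, such that

$$f(b)-f(1)=\int_h^H(f(z)-f(1))\,g_b(z)\,dz,\qquad|g_b(z)|\le\frac5{20z(z-1)}\le\frac1{2z^2}.$$

Let $\kappa_b=\int g_b$, so that $|\kappa_b|\le\theta/2$. For $a\in\{\frac12,\frac32\}$, define $\nu_{b,a}$ to have

- mass $1-2\theta$ at $b$;
- mass $(2-a)\theta+(1-2\theta)\kappa_b$ at $1$;
- density $az^{-2}-(1-2\theta)g_b(z)$ on $[h,H]$.

All three parts are nonnegative, and

$$\int f\,d\nu_{b,a}=(1-a\theta)f(1)+a\int_h^Hf(z)z^{-2}dz.\tag{5}$$

Hence $\nu_{b,a}$ is a probability law. It is concentrated at the *level* $b$, yet its first $J$ moments do not depend on $b$.

#### C.2 The Two Corpora

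Split $T$ into two halves, each indexed by $1,\dots,n/2$. Use the $n^2/4$ phrases $(s,t)$ with $s$ in the first half and $t$ in the second.

Pair each context $c\in(n/2,3n/4]$ with $c'=c+n/4$, so that $c'/c\ge4/3$. Put $a_c=\frac32$ and $a_{c'}=\frac12$.

- Under prior 0, the contexts $c$ and $c'$ have levels $n/c$ and $n/c'$ in every phrase.
- Under prior 1, these two levels are exchanged, for all pairs, in the phrases with $s+t$ odd.

The weight of each context $c>n/2$ is drawn independently from $\nu_{b,a_c}$, where $b$ is its level in that phrase.

The contexts $c\le n/2$ receive fixed weights that fill out Zipf's law. For $x\ge2$, let $B(x)$ be the expected number of random weights of a phrase that are at least $x$. Exchanging levels only permutes the functions $g_b$, so $B$ is the same for all phrases and both priors. The total density of these weights on $[h,H]$ is at most $3n/(4z^2)$.

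Therefore $G(x)=n/x-B(x)$ is continuous and strictly decreasing on $[2,\infty)$, tends to $0$, and satisfies $G(2)\le n/2$. Give context $c\le n/2$ the weight $G^{-1}(c)$ if $c\le G(2)$, and the weight $2$ otherwise.

For $c<n/H$ this weight is exactly $n/c$. So $R\ge R_0:=n^3(\ln n)/8$ for large $n$. By (5) and Lemma 4, the priors cannot be distinguished with

$$JR_0/(40H)=\Omega(\delta n^3)$$

observations.

#### C.3 Both Corpora Are Zipfian

By Hoeffding's inequality and a union bound, with probability $1-o(1)$ the following hold for every phrase.

- Only $O(n/h)$ random weights differ from their levels.
- For each integer $j<n/2$, the number of random weights that are at least $n/j$ is within $\sqrt n\ln n$ of $B(n/j)$.

Let $N_j$ count all weights of the phrase that are at least $n/j$. If $j<n/H$, then $N_j=j$. If $n/H\le j<n/2$, the fixed weights contribute $\lfloor j-B(n/j)\rfloor$, so $|N_j-j|\le1+\sqrt n\ln n=o(j/h)$. If $j\ge n/2$, then $|N_j-j|=O(n/h)$.

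Thus $N_j=(1+O(1/h))j$ for all $j$. Inverting this relation, the $j$-th largest weight is $(1+O(1/h))n/j$; for $j<n/H$ it is exactly $n/j$. Each phrase therefore has total weight $(1+O(1/h))nZ_n$. For large $K$ the corpus is $\delta$-Zipfian, and $\pi$ is uniform up to a factor $1+O(1/h)$.

#### C.4 Their Errors Differ

Let $\tilde{\mathbf w}_\phi$ be the centered logarithmic vector obtained by replacing every random weight with its level. Centering is an orthogonal projection, so

$$\|\mathbf w_\phi-\tilde{\mathbf w}_\phi\|_n=O(h^{-1/2}\ln H)=o(1/\ln H).\tag{6}$$

*The best additive vectors.* Under prior 0, $\tilde{\mathbf w}_\phi$ does not depend on $\phi$, and the parameters $\alpha_c$ alone reproduce it. So $\mathcal E_{\rm best}=o(1)$.

Under prior 1, the difference between the entries $c$ and $c'$ of $\tilde{\mathbf w}_{(s,t)}$ is $(-1)^{s+t}\ln(c'/c)$. For $q\in\mathcal A_d$, the corresponding difference is a function of $s$ plus a function of $t$. Since $n/2$ is even, these are orthogonal under the uniform distribution on phrases.

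Each of the $n/4$ pairs therefore contributes at least $\frac12\ln^2(4/3)$ to the average squared distance. By (6) and the near uniformity of $\pi$,

$$\mathcal E_{\rm best}\ge\tfrac18\ln^2(4/3)-o(1)>0.0103 .$$

*The average of the word vectors.* By (5), the mean weight $\bar z_c$ of a context is the same for all phrases and both priors. For $c>n/2$ it equals $1-a_c\theta+a_c\ln(H/h)$. Hence $\bar z_c/\bar z_{c'}\ge2$ in every pair.

Let $\bar{\mathbf w}$ be the centered vector $(\ln\bar z_c)$. Each word occurs in $n/2$ phrases. By Hoeffding's inequality, with probability $1-o(1)$ all word vectors are within $O(n^{-1/3})$ of $\bar{\mathbf w}$ in every entry. Also $\|\tilde{\mathbf w}_\phi-\bar{\mathbf w}\|_n\le\ln H$.

Together with (6), this shows that $\mathcal E_{\rm avg}$ is within $o(1)$ of the uniform average of $\|\tilde{\mathbf w}_\phi-\bar{\mathbf w}\|_n^2$. That average is deterministic under each prior. Exchanging the levels in a phrase increases its term by

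$$\frac2n\sum_{\text{pairs}}\ln\frac{c'}c\,\ln\frac{\bar z_c}{\bar z_{c'}}\ge\frac12\ln\frac43\,\ln2 .$$

Half of the phrases are affected, so the two averages differ by more than $0.049$.

For each of the two errors, the values under the two priors are thus separated by more than $1/100$, with probability $1-o(1)$. An estimator of accuracy $1/200$ would distinguish the priors, which Section C.2 excludes. Theorem 3 is proven. ∎
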